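\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\nil}{\mathsf{nil}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\mx}{\mathrm{max}}
\newcommand{\rd}{\mathsf{r}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\EXPTIME}{\textit{EXPTIME}}

\title{Exact time complexity of Nonassociative Lambek Calculus\\ with classical logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BFNL is the Nonassociative Lambek Calculus extended with a unit and the connectives of classical logic. P\l{}aczek decided its finitary consequence relation in time $2^{O(n^3)}$. We determine the optimal exponent for deterministic random access machines with words of polynomial length. An input of length $n$, with $k$ occurrences of multiplicative connectives and $v$ distinct variables, can be decided in time $2^{k+3v}n^{O(1)}$. For no $\varepsilon>0$ is time $2^{(1-\varepsilon)k}n^{O(1)}$ sufficient, even for inputs without variables. For inputs written in Polish notation the time complexity is $2^{n/2+o(n)}$, and the lower bound needs only one variable. The lower bounds use no complexity-theoretic hypothesis.
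\end{abstract}

\section{Introduction and preliminaries}

The Nonassociative Lambek Calculus (NL) was proposed by Lambek \cite{lambek} as a calculus of types for bracketed phrases. Its connectives are the product $\otimes$ and the residuals $\backslash$ and $/$. We call these three connectives \emph{multiplicative}. Adding a unit for the product and the connectives of classical propositional logic gives the Boolean Full Nonassociative Lambek Calculus (BFNL). Its algebraic models are the following.

\begin{definition}
A \emph{residuated Boolean algebra} is a Boolean algebra $(B,\vee,\wedge,\neg,\top,\bot)$ with an element $1$ and binary operations $\otimes,\backslash,/$ such that, for all $a,b,c\in B$,
\[
1\otimes a=a=a\otimes 1,\qquad a\otimes b\le c\iff b\le a\backslash c\iff a\le c/b .
\]
\end{definition}

With Heyting algebras or bounded distributive lattices in place of Boolean algebras, one obtains the logics HFNL and DFNL. Each of the three logics also has a version without $1$.

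Consequence from finitely many assumptions is decidable in polynomial time for NL, by a theorem of Buszkowski \cite{buszko05}. Chvalovsk\'y \cite{chvalovsky} shows that it becomes undecidable when nondistributive lattice connectives are added. For DFNL without $1$, Buszkowski and Farulewski \cite{bf} prove decidability, Hanikov\'a and Hor\v{c}\'ik \cite{hh} give a \textit{coNEXPTIME} bound, and Shkatov and Van Alten \cite{shkatov} prove \EXPTIME-completeness. Lin and Ma \cite{linma} prove \textit{PSPACE}-hardness of provability in the Boolean calculus with empty antecedents.

The closest work is that of P\l{}aczek \cite{placzek}, who extends the method of \cite{shkatov} and proves that the finitary consequence relation of BFNL is in \EXPTIME. The journal version \cite{placzek2} also treats HFNL. The algorithm of \cite{placzek} takes time $2^{O(s^3)}$, where $s$ is the number of symbols in the given sequents. That paper leaves the lower bound in the presence of $1$ open.

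A completeness theorem would leave the running time undetermined, since polynomial reductions do not preserve exponents. In this paper we find the running time itself, up to a term of lower order in the exponent. At this precision the model of computation must be specified.

\begin{definition}\label{def:ram}
An \emph{algorithm} is a program for a deterministic random access machine. The machine has finitely many registers and a memory addressed by natural numbers. Apart from the input, all cells initially hold $0$. The instructions are conditional jumps, indirect loads and stores, and finitely many polynomial-time computable operations on numbers. Each instruction counts as one step. On inputs of length $n$, all numbers must have $n^{O(1)}$ bits.
\end{definition}

Multitape Turing machines working in exponential time are simulated in this model with constant overhead, so our lower bounds also apply to them.

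Let $n$ be the length of the input, $k$ the number of occurrences of multiplicative connectives in it, and $v$ the number of distinct variables. We prove the following about the finitary consequence relation of BFNL.
\begin{enumerate}[(1)]
\item It is decidable in time $2^{k+3v}n^{O(1)}$, and also in time $3^{s/2}n^{O(1)}$ (Theorem~\ref{thm:upper}).
\item For no $\varepsilon>0$ is it decidable in time $2^{(1-\varepsilon)k}n^{O(1)}$, even for inputs without variables and without residuals (Theorem~\ref{thm:lower}).
\item For inputs in Polish notation, it is decidable in time $2^{n/2+O(n/\log n)}$, and every algorithm needs time $2^{n/2-o(n)}$, even for inputs with one variable (Theorem~\ref{thm:main}).
\end{enumerate}
The lower bounds are unconditional. The constant $1/2$ in (3) depends on the notation, whereas the base $2$ in (1) and (2) does not. \EXPTIME-completeness of the variable-free fragment is a by-product.

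The algorithm is a form of Pratt's elimination of types \cite{pratt}, which by itself gives time $2^{O(s)}$. To reach the optimal exponent we must avoid inspecting pairs or triples of types. We show that the ternary relation between types can be described by $O(2^{k+3v})$ partitions. We combine this with the standard dynamic programming over subsets (see, e.g., \cite{bhkk}) and with the propagation technique of Dowling and Gallier \cite{dg}.

The lower bound rests on alternation \cite{cks} and diagonalization \cite{hs}, like the unconditional lower bounds for games of Adachi, Iwata and Kasai \cite{aik}. Our treatment of random access adapts the simulations by cyclic circuits due to Heath, Kolesnikov and Ostrovsky \cite{hko} and to Heath \cite{heath}. In particular, we take from \cite{heath} the ideas of keeping the memory in a tree whose nodes are read once, and of routing the requests digit by digit. We need a version with few variables per rule, and we prove it in full. We then describe a computation by sequents, spending asymptotically one product for each bit of the time counter. This step uses Berger's unordered code \cite{berger}. Replacing variables by constant formulas is a familiar technique in modal logic; see Chagrov and Rybakov \cite{cr}.

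Section~\ref{sec:seq} fixes the decision problem. Section~\ref{sec:types} characterizes consequence by sets of types, and Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:enc} encodes computations by sequents, and Section~\ref{sec:lower} derives the lower bound.

\section{Sequents}\label{sec:seq}

Formulas are built from variables and the constants $1,\top,\bot$ by $\otimes,\backslash,/,\vee,\wedge,\neg$. In the sequent system for BFNL \cite[Section 2]{placzek}, antecedents are trees of formulas. Each such tree is equivalent to a single formula, so, as in \cite[Section 4]{placzek}, we take a \emph{sequent} to be an expression $G\Rightarrow C$ with $G$ and $C$ formulas. It is \emph{true} under a valuation $\mu$ in a residuated Boolean algebra if $\mu(G)\le\mu(C)$.

\begin{definition}
An \emph{instance} consists of a finite set $\Phi$ of sequents, the \emph{assumptions}, and a sequent $G\Rightarrow C$, the \emph{goal}. It is \emph{valid} if, in every residuated Boolean algebra, every valuation that makes the assumptions true makes the goal true. The \emph{finitary consequence relation} of BFNL is the set of valid instances.
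\end{definition}

The \emph{size} $s$ of an instance is the total number of occurrences of variables, constants and connectives. This is the measure used in \cite{placzek}. The numbers $k$ and $v$ are as in the introduction.

As an input word, an instance is the concatenation of the two sides of all its sequents in Polish notation, with the goal last. Each connective and each constant is one letter. A variable is the letter $p$ followed by a possibly empty word over two index letters. We write $n$ for the length of the input word. Then
\begin{equation}\label{eq:param}
2k<s\le n,\qquad v=O(n/\log n).
\end{equation}
Indeed, a formula has more leaves than binary connectives, and only $O(\sqrt n)$ variables have names shorter than $\frac12\log_2 n$.

\section{Types}\label{sec:types}

This section replaces algebras by finite sets of truth assignments. The main new point is Lemma~\ref{lem:cover}.

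\subsection{Residuated frames}

\begin{definition}
A \emph{residuated frame} is a triple $(W,I,R)$, with $I\subseteq W$ and $R\subseteq W^3$, such that:
\begin{enumerate}[(U1)]
\item for every $x\in W$ there are $u,u'\in I$ with $R(x,u,x)$ and $R(u',x,x)$;
\item if $u\in I$ and either $R(x,u,z)$ or $R(u,x,z)$, then $x=z$.
\end{enumerate}
\end{definition}

A \emph{model} is a residuated frame with a subset of $W$ assigned to each variable. The Boolean connectives are evaluated classically at each point, the constant $1$ holds exactly on $I$, and
\begin{align*}
z\models A\otimes B&\iff x\models A\text{ and }y\models B\text{ for some }(x,y,z)\in R,\\
y\models A\backslash B&\iff x\models A\text{ implies }z\models B\text{ for all }(x,y,z)\in R,\\
x\models B/A&\iff y\models A\text{ implies }z\models B\text{ for all }(x,y,z)\in R.
\end{align*}
A sequent $G\Rightarrow C$ is true in a model if $C$ holds wherever $G$ does.

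We use the following representation theorem, of J\'onsson--Tarski type \cite{jt}; see \cite[Section 3.3]{placzek}. The subsets of a residuated frame form a residuated Boolean algebra under the operations above, and every residuated Boolean algebra embeds into one of this form. Thus an instance is invalid if and only if it has a \emph{countermodel}, that is, a model in which the assumptions are true and the goal is not.

\subsection{Saturated sets}

Fix an instance with assumptions $\Phi$ and goal $G\Rightarrow C$. Let $V$ be its set of variables. Let $O$ be the set of \emph{occurrences} of subformulas whose main connective is multiplicative, so $|O|=k$. An assignment $x$ of truth values to $O\cup V\cup\{1\}$ extends by the classical truth tables to all occurrences of subformulas. We write $x\models A$ if $A$ receives the value true.

\begin{definition}
Such an assignment $x$ is a \emph{type} if $x\models G'$ implies $x\models C'$ for every $G'\Rightarrow C'$ in $\Phi$. A type $x$ is a \emph{unit} if $x\models 1$.
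\end{definition}

There are at most $2^{k+v+1}$ types. To each $o\in O$ we attach three \emph{tests} $\lambda^o_1,\lambda^o_2,\lambda^o_3$ and a position $i(o)$:
\[
\begin{array}{c|ccc|c}
o&\lambda^o_1&\lambda^o_2&\lambda^o_3&i(o)\\ \hline
A\otimes B&A&B&\neg o&3\\
A\backslash B&A&o&\neg B&2\\
B/A&o&A&\neg B&1
\end{array}
\]
The three truth clauses for the multiplicative connectives now take a single form:
\begin{itemize}
\item[$(*)$] a point $w$ fails $\lambda^o_{i(o)}$ if and only if there is $(w_1,w_2,w_3)\in R$ with $w_{i(o)}=w$ and $w_j\models\lambda^o_j$ for both $j\ne i(o)$.
\end{itemize}
For a type $x$ put $U_j(x)=\{o\in O: x\models\lambda^o_j\}$.

\begin{definition}
A triple of types $(x_1,x_2,x_3)$ is \emph{compatible} if:
\begin{enumerate}[(i)]
\item $U_1(x_1)\cap U_2(x_2)\cap U_3(x_3)=\emptyset$;
\item $x_1=x_3$ if $x_2$ is a unit, and $x_2=x_3$ if $x_1$ is a unit.
\end{enumerate}
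\end{definition}

We define $k+2$ \emph{demands}, each of the form $(i;\alpha_1,\alpha_2,\alpha_3)$. The demand of $o\in O$ has $i=i(o)$, $\alpha_i=\neg\lambda^o_i$, and $\alpha_j=\lambda^o_j$ for $j\neq i$. The two \emph{unit demands} are $(3;\top,1,\top)$ and $(3;1,\top,\top)$.

\begin{definition}
A set $X$ of types \emph{supports} a type $x$ if, for every demand $(i;\alpha_1,\alpha_2,\alpha_3)$ with $x\models\alpha_i$, there is a compatible triple $(x_1,x_2,x_3)\in X^3$ with $x_i=x$ and $x_j\models\alpha_j$ for all $j$. The set $X$ is \emph{saturated} if it supports all its members.
\end{definition}

Support is monotone in $X$. Hence the union of all saturated sets is the greatest saturated set.

\begin{lemma}\label{lem:sat}
The instance is invalid if and only if the greatest saturated set contains a type $x$ with $x\models G$ and $x\not\models C$.
\end{lemma}

\begin{proof}
Take a countermodel. The truth values at each point form a type. By $(*)$ and (U2), the types of a triple in $R$ are compatible. By $(*)$ and (U1), the set of types of points is saturated. It contains the type of a point that refutes the goal.

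Conversely, let $X$ be saturated. Let $I$ be the set of units in $X$, and $R$ the set of compatible triples in $X^3$. Condition (U2) is part of compatibility, and (U1) follows from (U2) and the unit demands. Let each variable hold at the types that make it true.

We show by induction that every occurrence of a subformula has the same value at the point $x$ of this model as under the assignment $x$. Only the case $o\in O$ needs an argument. For $j\ne i(o)$, the induction hypothesis applies to $\lambda^o_j$. If the assignment $x$ fails $\lambda^o_{i(o)}$, the demand of $o$ supplies a triple as in $(*)$. If it passes this test, condition (i) excludes such a triple. By $(*)$ the two values of $o$ agree.

Consequently the assumptions are true in the model. If some $x\in X$ satisfies $G$ but not $C$, it is a countermodel.
\end{proof}

\subsection{Covers}

Partitions of $O$ are ordered and may have empty parts. A partition $(S_1,S_2,S_3)$ \emph{fits} a triple of types $(x_1,x_2,x_3)$ if $S_j\cap U_j(x_j)=\emptyset$ for all $j$. A triple satisfies condition (i) exactly when some partition fits it.

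\begin{definition}
A list of partitions of $O$ into three parts is a \emph{cover} if every triple of types satisfying (i) is fitted by a member of the list.
\end{definition}

The list of all $3^k$ partitions is a cover. Because formulas are trees, there is a much shorter one when $v$ is small.

\begin{lemma}\label{lem:cover}
A cover with at most $2^{k+3v+3}$ members can be listed in time $2^{k+3v}n^{O(1)}$.
\end{lemma}

\begin{proof}
The \emph{colour} of a type is its restriction to $V\cup\{1\}$. Call a position $j$ \emph{simple} for $o$ if $j\ne i(o)$ and $\lambda^o_j$ contains no multiplicative connective. The value of such a test depends only on the colour.

Fix one of the $2^{3v+3}$ triples of colours $(c_1,c_2,c_3)$. For $o\in O$ define $N_o\subseteq\{1,2,3\}$ as follows. If $c_j$ falsifies $\lambda^o_j$ for some simple position $j$, let $N_o=\{j\}$ for the least such $j$. Otherwise let $N_o$ be the set of positions that are not simple for $o$. List all partitions that put each $o$ into a part with index in $N_o$.

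Suppose $(x_1,x_2,x_3)$ has these colours and satisfies (i). For each $o$ there is $j\in N_o$ with $o\notin U_j(x_j)$. This is immediate in the first case of the definition. In the second case all tests at simple positions succeed, so a test at another position fails. Hence a listed partition fits the triple.

It remains to count. Let $a_o\in\{0,1,2\}$ be the number of arguments of $o$ that contain a multiplicative connective. Then $|N_o|\le 1+a_o\le 2^{a_o}$. In each such argument choose an outermost member $o'$ of $O$, possibly the argument itself. The occurrence $o$ is the smallest member of $O$ properly containing $o'$, so $o'$ determines both $o$ and the argument. Thus $\sum_o a_o\le k$, and each triple of colours contributes at most $\prod_o|N_o|\le 2^k$ partitions.
\end{proof}

\section{The upper bound of complexity}\label{sec:upper}

In this section we express support by a small monotone circuit and maintain its values while types are deleted. Circuits are acyclic and have conjunction and disjunction gates of arbitrary fan-in. The size of a circuit counts gates and wires. There is one input $X_y$ for each type $y$, which says whether $y$ belongs to a set $X$.

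\begin{lemma}\label{lem:circuit}
Let $r\in\{2,3\}$ and let $\mathcal S$ be a list of partitions of $O$ into $r$ parts. For $1\le j\le r$, let $Y_j$ be a set of types and let $T_j$ map $Y_j$ to subsets of $O$. Assume that membership in $Y_j$ and the maps $T_j$ are computable in polynomial time. In time $(|\mathcal S|+2^{k+v})n^{O(1)}$ one can build a circuit that has, for each $j$ and each $y\in Y_j$, a gate expressing the following: there are $(S_1,\dots,S_r)\in\mathcal S$ and $y_l\in X\cap Y_l$ $(1\le l\le r)$ such that $y_j=y$ and $S_l\cap T_l(y_l)=\emptyset$ for all $l$.
\end{lemma}

\begin{proof}
For $S\subseteq O$ and $\bar S=(S_1,\dots,S_r)\in\mathcal S$ take the gates
\begin{align*}
g_j[S]&=\bigvee_{o\in O\setminus S}g_j[S\cup\{o\}]\ \vee\bigvee_{y\in Y_j,\ T_j(y)=O\setminus S}X_y,\\
f[\bar S]&=g_1[S_1]\wedge\dots\wedge g_r[S_r],\\
h_j[S]&=\bigvee_{o\in S}h_j[S\setminus\{o\}]\ \vee\bigvee_{\bar S\in\mathcal S,\ S_j=S}f[\bar S].
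\end{align*}
By downward induction on $S$, the gate $g_j[S]$ is true exactly when $S\cap T_j(y)=\emptyset$ for some $y\in X\cap Y_j$. By upward induction, $h_j[S]$ is true exactly when $f[\bar S]$ is true for some $\bar S$ with $S_j\subseteq S$. The required gate is therefore $X_y\wedge h_j[O\setminus T_j(y)]$. Each type and each partition contributes a bounded number of wires, and each subset of $O$ contributes $O(k)$ wires.
\end{proof}

\begin{theorem}\label{thm:upper}
The finitary consequence relation of BFNL is decidable in time $2^{k+3v}n^{O(1)}$. It is also decidable in time $3^{s/2}n^{O(1)}$.
\end{theorem}

\begin{proof}
We give an algorithm with running time
\begin{equation}\label{eq:time}
\bigl(\min\{3^k,2^{k+3v}\}+2^{k+v}\bigr)\,n^{O(1)} .
\end{equation}

\emph{Step 1.} List the types. List a cover $\mathcal S$, taking all partitions or using Lemma~\ref{lem:cover}, whichever has the smaller bound.

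\emph{Step 2.} For each demand $(i;\alpha_1,\alpha_2,\alpha_3)$, divide the compatible triples that pass $\alpha_1,\alpha_2,\alpha_3$ into four kinds, according to which of their first two members are units.
\begin{enumerate}[(a)]
\item Neither is a unit. Apply Lemma~\ref{lem:circuit} to the cover $\mathcal S$ with $T_j=U_j$. Here $Y_j$ consists of the types satisfying $\alpha_j$, with units excluded for $j=1,2$.
\item The triple is $(y,u,y)$, where $u$ is a unit and $y$ is not. Apply the lemma to the list of all $2^k$ partitions into two parts. Let $Y_1$ consist of the nonunits satisfying $\alpha_1$ and $\alpha_3$, with $T_1(y)=U_1(y)\cap U_3(y)$. Let $Y_2$ consist of the units satisfying $\alpha_2$, with $T_2=U_2$.
\item The triple is $(u,y,y)$, where $u$ is a unit and $y$ is not. This is symmetric to (b).
\item The triple is $(u,u,u)$ for a unit $u$. Check compatibility and the tests directly, and use the input $X_u$ if they succeed.
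\end{enumerate}
For each type $x$, a disjunction over the four kinds says whether $x$ stands at position $i$ of such a triple in $X^3$. A conjunction over the demands with $x\models\alpha_i$ says whether $X$ supports $x$. Call this conjunction the \emph{support gate} of $x$. The whole circuit is built within the bound \eqref{eq:time}.

\emph{Step 3.} Let $X$ be the set of all types and evaluate the circuit. As long as some $x\in X$ has a false support gate, remove $x$ and propagate the change. Keep the types awaiting removal in a list, and keep at each disjunction gate the number of its true inputs. Values change only from true to false, so each wire is processed at most once in the entire elimination. This step is thus linear in the size of the circuit. By monotonicity, no member of a saturated set is ever removed. The final $X$ is saturated, so it is the greatest saturated set.

\emph{Step 4.} Answer according to Lemma~\ref{lem:sat}.

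This proves \eqref{eq:time} and the first bound. For the second bound, first remove the variables that occur exactly once in the instance. Every connective is monotone or antitone in each argument. If the occurrence is in an assumption, replace it by that one of $\top,\bot$ which weakens the assumption. If it is in the goal, use the constant which strengthens the goal. A countermodel remains a countermodel. Conversely, substitution preserves validity. So the answer is unchanged, as are $s$ and $k$.

Let $l$ be the total number of leaves of the formulas. Now $v\le l/2$ and $k+l\le s$, so $k+v\le s/2+k/2\le 3s/4$. Since $k\le s/2$ and $2^{3/4}<\sqrt3$, the bound \eqref{eq:time} is at most $3^{s/2}n^{O(1)}$.
\end{proof}

\section{Encoding of computations}\label{sec:enc}

In this section we describe $2^m$ steps of a computation by an instance with little more than $m$ products. The precise statement is Theorem~\ref{thm:red}. We pass through three intermediate devices.

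\subsection{Tree machines}

A \emph{tree} is $\nil$ or an ordered pair of trees.

\begin{definition}
A \emph{tree machine} has finitely many states, among them an initial and an accepting one, and finitely many registers $r_1,r_2,\dots$ (at least two). The registers hold trees and initially hold $\nil$. Each state carries one of the following instructions and specifies the next state.
\begin{itemize}
\item \emph{Pair}: put the pair $(r_1,r_2)$ into $r_1$ and $\nil$ into $r_2$.
\item \emph{Split}: if $r_1$ holds a pair, put its components into $r_1$ and $r_2$. Otherwise the split \emph{fails} and the registers do not change. The next state may depend on success or failure.
\item \emph{Swap}: exchange the contents of two specified registers, possibly equal.
\end{itemize}
The initial state carries a swap. The machine \emph{accepts at time $t$} if it is in the accepting state after $t$ steps.
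\end{definition}

We write $|M|$ for the length of a description of $M$ that lists its registers and instructions.

With swaps and spare registers, pair and split can be applied to any registers. A register can be cleared, because a successful split discards the old content of $r_2$. Pair and split implement pushing and popping on stacks of trees, and the trees $\nil$ and $(\nil,\nil)$ serve as bits. Two stacks simulate a tape. Hence tree machines simulate multitape Turing machines with constant overhead.

For a word $w$, let $M[w]$ be the machine that pushes $w$ on a designated stack and then runs $M$. It is computable from $M$ and $w$ in polynomial time.

\begin{lemma}\label{lem:tree}
For every algorithm there is a tree machine that, given an input of length $n$ on a stack, simulates $t$ steps of the algorithm in $(t+1)n^{O(1)}$ steps.
\end{lemma}

\begin{proof}
Represent numbers by stacks of bits, with $\nil$ for $0$. Operations on numbers are performed by simulating Turing machines. Keep the memory in one tree. Fix a prefix-free binary code for addresses, of length linear in their binary length, and store each cell at the end of the path given by the code of its address.

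To access a cell, follow this path by splits, treating $\nil$ as $(\nil,\nil)$. At each node push the unused subtree and the direction on auxiliary stacks. At the end of the path, replace the stored number or copy it bit by bit. Then rebuild the path by pair instructions. One access takes $n^{O(1)}$ steps, and so does loading the input.
\end{proof}

\subsection{Horn programs}

A \emph{Horn program} is a finite set of rules $H\leftarrow B_1,\dots,B_r,\chi$ with $r\ge0$. Here $H,B_1,\dots,B_r$ are atomic formulas whose arguments are variables or the constants $0,1,\mx$. The side condition $\chi$ is a conjunction of conditions $\xi=\xi'$, $\xi\ne\xi'$ and $\xi'=\xi+1$ on variables and constants. The \emph{width} of a program is the least number bounding the arities of its predicates and the number of variables in each rule.

For $N\ge2$, let the variables range over $[N]=\{0,\dots,N-1\}$ and let $\mx=N-1$. Addition does not wrap around. The facts \emph{derivable over $[N]$} form the least set closed under the ground instances of the rules with true side conditions.

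\begin{lemma}\label{lem:horn}
Fix $d\ge1$. From a tree machine $M$ one can compute in polynomial time a Horn program of width at most $d+6$, with a nullary predicate $\Acc$, such that for every $N\ge2$ the fact $\Acc$ is derivable over $[N]$ if and only if $M$ accepts at some time less than $N^d$.
\end{lemma}

A moment of time takes $d$ digits in base $N$, so for large $d$ a rule cannot mention two unrelated moments. Yet a split must consult the moment at which its node was built. We overcome this by changing the name of a moment one digit at a time.

\begin{proof}
Put $D=d+1$. For a number $a<N^D$, let $a^{(0)},\dots,a^{(D-1)}$ be its digits in base $N$, least significant first, and let $\bar a$ be the tuple of these digits.

\emph{The table.} The numbers $t<N^d$ are called \emph{rows}. Step $t$ leads from time $t$ to time $t+1$. A node built by a pair instruction in step $t$ receives the name $t$, and $\nil$ receives the name $0$. There is no clash, since step $0$ is a swap. Let $r_l(t)$ be the name of the root of the tree in register $l$ at time $t$. Put
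\[
\pi(t)=\begin{cases}r_1(t)&\text{if step $t$ is a successful split,}\\ N^d+t&\text{otherwise.}\end{cases}
\]
In the first case $\pi(t)<t$. For $l=1,2$ we then put $a_l(t)=r_l(\pi(t))$, and we have $r_l(t+1)=a_l(t)$. In the second case put $a_l(t)=0$.

No instruction copies a node. So at every time a node occurs at most once in all registers together, and it never occurs again after being split. Hence $\pi$ is injective.

For $0\le j\le D$, call two rows \emph{$j$-equivalent} if their values of $\pi$ have the same digits at all positions $i\ge j$. Let $\rho_j(t)$ be the number of rows before $t$ that are $j$-equivalent to $t$. Then $\rho_D(t)=t$, and $\rho_j(t)<N^j$ by injectivity. For $j\ge1$ and $c\in[N]$, let $\gamma_j(t,c)$ be the number of rows $t'<t$ that are $j$-equivalent to $t$ and have $\pi^{(j-1)}(t')=c$. Then
\begin{equation}\label{eq:rank}
\rho_{j-1}(t)=\gamma_j\bigl(t,\pi^{(j-1)}(t)\bigr).
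\end{equation}
The \emph{columns} of the table are the symbols $f^{(i)}$, where $i<D$ and $f$ is one of $r_l,a_l,\pi,\rho_j$. The entry in row $t$ and column $f^{(i)}$ is digit $i$ of $f(t)$.

\emph{Keys.} A \emph{key} is a set of columns on which no two distinct rows agree. Consider the sets
\begin{align*}
K_j&=\{\pi^{(i)}:i\ge j\}\cup\{\rho_j^{(i)}:i<j\},\\
K_{j,h}&=\{\pi^{(i)}:i\ge j-1\}\cup\{\rho_j^{(i)}:h\le i<j\}\cup\{\rho_{j-1}^{(i)}:i<h\},
\end{align*}
where $0\le j\le D$ in the first line, and $1\le j\le D$, $0\le h\le j$ in the second.

The set $K_j$ is a key, since it determines a $j$-class and a position in it. Suppose that rows $t<t'$ agree on $K_{j,h}$. They are $(j-1)$-equivalent, and their values of $\rho_j$ agree at all positions $i\ge h$. A $(j-1)$-class is contained in a $j$-class, so
\[
0<\rho_{j-1}(t')-\rho_{j-1}(t)\le\rho_j(t')-\rho_j(t)<N^h .
\]
But the two values of $\rho_{j-1}$ are congruent modulo $N^h$, a contradiction. So $K_{j,h}$ is a key too. In the list
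\begin{equation}\label{eq:keys}
K_D,\ K_{D,0},\dots,K_{D,D},\ K_{D-1},\ K_{D-1,0},\dots,\ K_1,\ K_{1,0},\ K_{1,1},\ K_0
\end{equation}
each key has at most $D+1$ columns, and at most one column outside its predecessor.

\emph{Predicates.} We list the predicates with their intended meanings.
\begin{itemize}
\item For each set $S$ of at most $D+3$ columns, $P_S$ is the projection of the table to $S$. We write $P_S[t]$ for the fact given by row $t$. Since $K_D$ holds the digits of $t$, we abbreviate $P_{K_D\cup\{f^{(i)}\}}(\bar t,z)$ to $f^{(i)}(\bar t,z)$ when $f\ne\rho_D$.
\item $\St_q(\bar t)$ says that $t$ is a row and the state at time $t$ is $q$.
\item For $1\le j\le D$ and $i<D$, $\Cn_j^{(i)}(\bar u,\bar x,c,z)$ says that $(\bar u,\bar x)$ is the value of $K_j$ in some row $t$, and $z$ is digit $i$ of $\gamma_j(t,c)$. Here $\bar u$ holds the $D-j$ digits of $\pi$ and $\bar x$ holds the $j$ digits of $\rho_j$.
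\item $\Acc$ says that $M$ accepts at some time less than $N^d$.
\end{itemize}

\emph{Rules.} A rule mentioning both $\bar x$ and $\bar x+1$ abbreviates one rule for each position at which the carry can stop. Below that position the digits of $\bar x$ are $\mx$ and those of $\bar x+1$ are $0$. At that position the two digits are related by $+1$. Above it the tuples share their variables. This costs at most one extra variable.

A \emph{guard} $\Psi(\bar t)$ identifies what happens in step $t$. For a state $q$ with a pair or a swap, the guard is $\St_q(\bar t)$. For a failed split in state $q$, it consists of $\St_q(\bar t)$ and all atoms $r_1^{(i)}(\bar t,0)$. A successful split has $D$ alternative guards, each consisting of $\St_q(\bar t)$, one atom $r_1^{(i)}(\bar t,y)$, and $y\ne0$. The rules are as follows, for all admissible indices.
\begin{enumerate}[(P1)]
\item Projection: $P_{S'}\leftarrow P_S$ for $S'\subseteq S$. Join: $P_{S\cup S'}\leftarrow P_S,P_{S'}$, provided that $|S\cup S'|\le D+3$ and $S\cap S'$ contains a key from \eqref{eq:keys}. These rules use one variable per column.
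\item The facts $r_l^{(i)}(\bar0,0)$, the fact $\St_q(\bar0)$ for the initial state, and $\Acc\leftarrow\St_q(\bar t)$ for the accepting state.
\item For a guard of a successful split, $\pi^{(i)}(\bar t,z)\leftarrow\Psi(\bar t),r_1^{(i)}(\bar t,z)$. For any other guard, $\pi^{(i)}(\bar t,t^{(i)})\leftarrow\Psi(\bar t)$ for $i<d$, and $\pi^{(d)}(\bar t,1)\leftarrow\Psi(\bar t)$.
\item Counters start at zero: $\Cn_j^{(i)}(\bar u,\bar0,c,0)\leftarrow P_{K_j}(\bar u,\bar0)$. Let $\Theta(c)$ stand for the two atoms $P_{K_j}(\bar u,\bar x+1)$ and $P_{K_{j,0}}(\bar u,\bar x,c)$, where $c$ occupies the column $\pi^{(j-1)}$. Counters are copied by
\[
\Cn_j^{(i)}(\bar u,\bar x+1,c,z)\leftarrow\Theta(c'),\ \Cn_j^{(i)}(\bar u,\bar x,c,z),\ c\ne c'.
\]
They are incremented by the following rules, one for each $h<D$:
\begin{align*}
\Cn_j^{(i)}(\bar u,\bar x+1,c,\zeta)\leftarrow{}&\Theta(c),\ \Cn_j^{(i)}(\bar u,\bar x,c,z),\ \Cn_j^{(h)}(\bar u,\bar x,c,y),\\
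&\bigl(\Cn_j^{(l)}(\bar u,\bar x,c,\mx)\bigr)_{l<h},\ y'=y+1.
\end{align*}
Here $\zeta$ is $0$, $y'$ or $z$, according as $i<h$, $i=h$ or $i>h$.
\item $P_{K_j\cup\{\rho_{j-1}^{(i)}\}}(\bar u,\bar x,z)\leftarrow P_{K_{j,0}}(\bar u,\bar x,c),\ \Cn_j^{(i)}(\bar u,\bar x,c,z)$.
\item $P_{K_0\cup\{a_l^{(i)}\}}(\bar u,z)\leftarrow P_{K_0}(\bar u),\ r_l^{(i)}(\bar u,z)$, for $l=1,2$.
\item In this group the carry in $\bar t+1$ must stop below position $d$. For each guard, with next state $q'$, take $\St_{q'}(\bar t+1)\leftarrow\Psi(\bar t)$. The guard determines whether $r_l(t+1)$ is given by $0$, by $t$, or by $f(t)$ for a particular $f$ among the registers and $a_1,a_2$. Take the corresponding rule among
\begin{gather*}
r_l^{(i)}(\bar t+1,0)\leftarrow\Psi(\bar t),\qquad r_l^{(i)}(\bar t+1,t^{(i)})\leftarrow\Psi(\bar t),\\
r_l^{(i)}(\bar t+1,z)\leftarrow\Psi(\bar t),\ f^{(i)}(\bar t,z).
\end{gather*}
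\end{enumerate}
The program does not depend on $N$, and for fixed $d$ it is computable in polynomial time. Arities are at most $D+3$. No rule has more than $D+5=d+6$ variables, the bound being attained by the increment rules.

\emph{Soundness.} Every rule is true under the intended meanings. For the join, two rows that agree on a key coincide. In (P4), $\Theta(c')$ describes two consecutive rows of a $j$-class, the earlier of which has $\pi^{(j-1)}=c'$. Rule (P5) is \eqref{eq:rank}. The body of (P6) says that $u=\pi(t)$ for some row $t$ and that $u$ is itself a row. So step $t$ is a successful split and $a_l(t)=r_l(u)$. The remaining rules restate the definitions. Thus only true facts are derivable.

\emph{Completeness.} Call a column $f$ \emph{known} in row $t$ if $P_{K_D\cup\{f\}}[t]$ is derivable. We first prove a transfer property.
\begin{itemize}
\item[(T)] Let $K$ be in the list \eqref{eq:keys}. Suppose that all columns of the keys up to and including $K$ are known in row $t$. Then a column $f$ is known in row $t$ if and only if $P_{K\cup\{f\}}[t]$ is derivable.
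\end{itemize}
For $K_D$ this is the definition. Let $K'$ follow $K$, and assume the hypothesis of (T) for $K'$. We have $K\cup K'=K\cup\{g\}$ for a known column $g$. By (T) for $K$, the fact $P_{K\cup K'}[t]$ is derivable. Joining it with either of $P_{K\cup\{f\}}[t]$ and $P_{K'\cup\{f\}}[t]$ gives $P_{K\cup K'\cup\{f\}}[t]$, which has at most $D+3$ columns. The other one follows by projection. This proves (T) for $K'$.

We now show, by induction on $t$, that the true $\St$ and $\Cn$ facts about row $t$ are derivable, that the digits of all $r_l,\pi,\rho_j$ are known in row $t$, and that the digits of $a_1,a_2$ are known if step $t$ is a successful split.

The state and the registers are obtained from (P2) if $t=0$, and from (P7) and the preceding row otherwise. The digits of $\rho_D$ are known by projection, and those of $\pi$ by (P3).

Proceed through $j=D,\dots,1$, assuming that the digits of $\rho_D,\dots,\rho_j$ are known. By (T), the facts $P_{K_j}[t]$ and $P_{K_{j,0}}[t]$ are derivable. The same holds for every earlier row. So (P4) gives all digits of all $\gamma_j(t,c)$, directly if $t$ is first in its $j$-class, and from the preceding row of that class otherwise. By (P5) and (T), the digits of $\rho_{j-1}$ are known.

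Finally, (T) gives $P_{K_0}[t]$. If step $t$ is a successful split, the registers are known in the earlier row $\pi(t)$. By (P6) and (T), the digits of $a_1,a_2$ are known in row $t$. The induction is complete, and (P2) derives $\Acc$ whenever it is true.
\end{proof}

\subsection{Queue systems}

\begin{definition}
A \emph{queue system} over a finite alphabet $\Sigma$ has a finite set $Q$ of states and a set of \emph{moves} $(q,\sigma)\to(\tau,Q')$, where $q\in Q$, $\sigma,\tau\in\Sigma$ and $Q'\subseteq Q$. There must be at least one move from each pair $(q,\sigma)$. The \emph{winning} configurations form the least subset of $Q\times\Sigma^+$ with the following property: if $(q,\sigma)\to(\tau,Q')$ is a move and $(q',w\tau)$ is winning for all $q'\in Q'$, then $(q,\sigma w)$ is winning.
\end{definition}

\begin{lemma}\label{lem:queue}
Fix $e\ge1$. Let $\Sigma=\{0,1\}^e\cup\{\#\}$ and $\zero=(0,\dots,0)$. From a Horn program of width at most $e$, with a nullary predicate $\Acc$, one can compute in polynomial time a queue system over $\Sigma$ with a state $q_0$ such that:
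\begin{enumerate}[(i)]
\item for every $\sigma$ it has the \emph{erasing move} $(q_0,\sigma)\to(\zero,\{q_0\})$;
\item for every $b\ge1$, the configuration $(q_0,\zero^{b+1})$ is winning if and only if $\Acc$ is derivable over $[2^b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar a\in[2^b]^e$ as a word $\langle\bar a\rangle$ of $b$ letters, whose $i$-th letter collects the $i$-th bits of all components, least significant first. Consider a conjunction of conditions $\xi=\xi'$, $\xi\ne\xi'$, $\xi'=\xi+1$ on the components of two such tuples and the constants $0,1,\mx$. It is recognized by a finite automaton that reads the two words in parallel and does not depend on $b$. For fixed $e$, finitely many automata suffice.

For each rule take a fresh copy of a \emph{head automaton}. It accepts $(\bar a,\bar c)$ if $\bar c$, regarded as an assignment to the variables of the rule, satisfies the side condition and makes the arguments of the head equal to the initial components of $\bar a$. For each atom in the body take a fresh \emph{body automaton}. It accepts $(\bar c,\bar a')$ if $\bar a'$ lists the arguments of that atom under $\bar c$, padded with zeros.

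The queue system has the states of these automata and a state $q_P$ for each predicate $P$. Its moves are as follows.
\begin{itemize}
\item A transition from $q$ to $q'$ on $(\sigma,\tau)$ gives the move $(q,\sigma)\to(\tau,\{q'\})$. If $q$ is the initial state of the head automaton of a rule with head predicate $P$, it also gives $(q_P,\sigma)\to(\tau,\{q'\})$.
\item A final state $q$ of a head automaton has the move $(q,\#)\to(\#,Q')$, where $Q'$ consists of the initial states of the body automata of that rule.
\item A final state $q$ of a body automaton, for an atom with predicate $P$, has the move $(q,\#)\to(\#,\{q_P\})$.
\end{itemize}
Starting from $(q_P,\langle\bar a\rangle\#)$, the first $b+1$ moves choose a ground instance of a rule with the given head and branch over its body atoms. The next $b+1$ moves write the arguments of the respective atom. By induction on derivations in one direction, and on the definition of winning in the other, $(q_P,\langle\bar a\rangle\#)$ is winning exactly when $P$, applied to the initial components of $\bar a$, is derivable.

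Add $q_0$ with the erasing moves and the moves $(q_0,\sigma)\to(\#,\{q_{\Acc}\})$. Finally add a state $q_\bot$ and the moves $(q,\sigma)\to(\sigma,\{q_\bot\})$ for all states $q$ and letters $\sigma$. No configuration with state $q_\bot$ is winning, so these last moves change nothing else. The erasing move leads from $(q_0,\zero^{b+1})$ to itself. Hence this configuration is winning exactly when $(q_{\Acc},\zero^b\#)$ is.
\end{proof}

\subsection{From queue systems to sequents}\label{sec:enc-seq}

Fix a queue system as in Lemma~\ref{lem:queue} and a number $b\ge1$. Put
\[
\beta=e+1+\lceil\log_2(e+2)\rceil,\qquad L=\beta(b+1).
\]
We use Berger's code $c\colon\Sigma\to\{0,1\}^\beta$. Give the letters distinct words of $e+1$ bits, and append to each word the number of its zeros in binary. Then
\begin{equation}\label{eq:code}
c(\sigma')\le c(\sigma)\text{ in every coordinate}\quad\Longrightarrow\quad\sigma'=\sigma.
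\end{equation}
Indeed, the first parts show that the word of $\sigma'$ has at least as many zeros as that of $\sigma$, and the second parts show that it has at most as many. So the first parts coincide. We extend $c$ to words letter by letter.

We use variables $p,\rd,\wt$, a variable $[q]$ for each state, and variables $[\theta,1],\dots,[\theta,\beta]$ for each move $\theta$. Write $\Diamond A$ for $A\otimes p$. The instance $J$ has the goal $[q_0]\Rightarrow\bot$ and the following assumptions, for each state $q$ and each move $\theta=((q,\sigma)\to(\tau,Q'))$. An empty disjunction is $\bot$.
\begin{enumerate}[(S1)]
\item $[q]\Rightarrow\bigvee_{\sigma'\in\Sigma}\ \bigwedge_{\theta'\text{ from }(q,\sigma')}\Diamond[\theta',1]$.
\item $[\theta,i]\Rightarrow\Diamond[\theta,i+1]$ for $i<\beta$.
\item $[\theta,\beta]\Rightarrow\bigvee_{q'\in Q'}[q']$.
\item $[\theta,i]\Rightarrow\rd$ if $c(\sigma)_i=1$, and $[\theta,i]\wedge\wt\Rightarrow\bot$ if $c(\tau)_i=0$.
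\item $\Diamond^L\rd\Rightarrow\wt$.
\end{enumerate}
Only (S5) depends on $b$. It says that a $1$ can be read only if a $1$ was written $L$ steps earlier. Property \eqref{eq:code} makes a second such sequent for zeros unnecessary; including one would halve the exponent of our lower bound.

In a directed graph, interpret $\Diamond X$ as the set of vertices with a successor in $X$. The sequents of $J$ can then be evaluated in any graph with sets assigned to the variables other than $p$.

\begin{lemma}\label{lem:win}
If $(q_0,\zero^{b+1})$ is winning, then $[q_0]$ is empty in every graph in which (S1)--(S5) are true. Consequently $J$ is valid.
\end{lemma}

\begin{proof}
A \emph{$\theta$-run} from $z$ is a path $z\to z_1\to\dots\to z_\beta$ with $z_i\models[\theta,i]$. By (S1) and (S2), for every $z\models[q]$ there is a letter $\sigma'$ such that $z$ has a $\theta'$-run for every move $\theta'$ from $(q,\sigma')$.

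Say that $z$ \emph{carries} $w\in\Sigma^{b+1}$ if there is a path $z_1\to\dots\to z_L=z$ such that $z_i\models\wt$ implies $c(w)_i=1$. We claim that if $(q,w)$ is winning, then no vertex satisfying $[q]$ carries $w$.

We argue by induction on the definition of winning. Let $(q,\sigma w)$ be winning by the move $\theta=((q,\sigma)\to(\tau,Q'))$. Suppose that $z\models[q]$ carries $\sigma w$ by the path $z_1\to\dots\to z_L$. Take $\sigma'$ as above. There is at least one move from $(q,\sigma')$; extend the path by a run $z_{L+1},\dots,z_{L+\beta}$ for that move. If $c(\sigma')_i=1$, then $z_{L+i}\models\rd$ by (S4), so $z_i\models\wt$ by (S5), and so $c(\sigma)_i=1$. By \eqref{eq:code}, $\sigma'=\sigma$.

We may therefore take the run to be a $\theta$-run. By (S4), the path $z_{\beta+1}\to\dots\to z_{L+\beta}$ shows that $z_{L+\beta}$ carries $w\tau$. By (S3), this vertex satisfies $[q']$ for some $q'\in Q'$. This contradicts the induction hypothesis and proves the claim.

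Now suppose that some vertex satisfies $[q_0]$. There is an erasing move for every letter, so we can follow $b+1$ consecutive runs for erasing moves. By (S3) and (S4), the last vertex satisfies $[q_0]$ and carries $\zero^{b+1}$. This contradicts the claim.

Finally, in any model put $z\to z'$ if $R(z',y,z)$ for some $y\models p$. Then $A\otimes p$ has the meaning of $\Diamond A$ in this graph. So $J$ has no countermodel.
\end{proof}

\begin{lemma}\label{lem:lose}
If $(q_0,\zero^{b+1})$ is not winning, then there is a graph in which every vertex has a successor, (S1)--(S5) are true, and $[q_0]$ is nonempty.
\end{lemma}

\begin{proof}
The vertices are the triples $(\theta,w,i)$, where $\theta=((q,\sigma)\to(\tau,Q'))$ is a move, $w\in\Sigma^b$, $1\le i\le\beta$, and $(q,\sigma w)$ is not winning. For each such $\theta$ and $w$, choose $q'\in Q'$ such that $(q',w\tau)$ is not winning, and write $w\tau=\sigma'w'$. The edges are
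\[
(\theta,w,i)\to(\theta,w,i+1)\quad(i<\beta),\qquad(\theta,w,\beta)\to(\theta',w',1)\quad(\theta'\text{ a move from }(q',\sigma')).
\]
Every vertex has a successor. The variables true at $(\theta,w,i)$ are exactly these: $[\theta,i]$; $[q']$ for the chosen $q'$, if $i=\beta$; $\rd$, if $c(\sigma)_i=1$; and $\wt$, if $c(\tau)_i=1$.

Then (S1)--(S4) hold by construction. A path of length $L$ from $(\theta,w,i)$ ends at the $i$-th vertex of the move made $b+1$ moves later. The queue has length $b+1$, so that move reads the letter written by $\theta$. This gives (S5). For the erasing move $\theta$ from $(q_0,\zero)$, the vertex $(\theta,\zero^b,\beta)$ satisfies $[q_0]$.
\end{proof}

We now remove the variables. Let $p_1,\dots,p_g$ be the variables of $J$ other than $p$. Define
\[
H_0=\neg\bigl(1\vee(\neg1\otimes\neg1)\bigr),\qquad H_{j+1}=H_0\otimes H_j .
\]
Let $J_1$ result from $J$ by substituting $H_j\otimes H_j$ for $p_j$, for $1\le j\le g$. Let $J_0$ result from $J_1$ by substituting $\neg1$ for $p$.

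\begin{lemma}\label{lem:subst}
Each of $J$, $J_1$, $J_0$ is valid if and only if $(q_0,\zero^{b+1})$ is winning.
\end{lemma}

\begin{proof}
Substitution preserves validity. By Lemma~\ref{lem:win}, it suffices to refute $J_0$ when the configuration is not winning. Let $Z$ be the graph from Lemma~\ref{lem:lose}. Take new points $u,h_0,\dots,h_g$, and put $W=Z\cup\{u,h_0,\dots,h_g\}$ and $I=\{u\}$. Let $R$ consist of the triples
\begin{align*}
&(z,u,z),\ (u,z,z)&&\text{for }z\in W,\\
&(z',h_0,z)&&\text{for each edge }z\to z',\\
&(h_0,h_j,h_{j+1})&&\text{for }0\le j<g,\\
&(h_j,h_j,z)&&\text{for }1\le j\le g\text{ and each }z\in Z\text{ satisfying }p_j.
\end{align*}
This is a residuated frame. Every vertex of $Z$ has a successor, so $\neg1\otimes\neg1$ holds exactly on $Z\cup\{h_1,\dots,h_g\}$. Hence $H_0$ defines $\{h_0\}$, and by induction $H_j$ defines $\{h_j\}$ for $j\le g$. For $j\ge1$, the formula $H_j\otimes H_j$ therefore defines the set assigned to $p_j$ in the graph.

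A triple whose first member is in $Z$ and whose second member is not $u$ comes from an edge. So if $A$ defines $X\subseteq Z$, then $A\otimes\neg1$ defines the set $\Diamond X$ of the graph. Thus every formula of $J$, after the substitutions, defines the same subset of $Z$ as it does in the graph. We have a countermodel for $J_0$.
\end{proof}

\begin{theorem}\label{thm:red}
Fix $d\ge1$ and put $\beta=d+7+\lceil\log_2(d+8)\rceil$. There is a polynomial $\kappa$ with the following property. From a tree machine $M$ and a number $b\ge1$, a Turing machine can compute, in time polynomial in $|M|+b$, instances $J_0(M,b)$ and $J_1(M,b)$ without residuals such that:
\begin{enumerate}[(i)]
\item each of them is valid if and only if $M$ accepts at some time less than $2^{db}$;
\item $J_0(M,b)$ has no variables, at most $\beta b+\kappa(|M|)$ products, and length at most $3\beta b+\kappa(|M|)$;
\item $J_1(M,b)$ has one variable and length at most $2\beta b+\kappa(|M|)$.
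\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:horn} with $N=2^b$, Lemma~\ref{lem:queue} with $e=d+6$, and Lemma~\ref{lem:subst}. Apart from the $L=\beta(b+1)$ diamonds in (S5), the instances do not depend on $b$ and are computable in time polynomial in $|M|$. Each of these diamonds contributes one product. It contributes the two letters $\otimes,p$ to $J_1$, and the three letters $\otimes,\neg,1$ to $J_0$.
\end{proof}

\section{The lower bound of complexity}\label{sec:lower}

In this section we apply Theorem~\ref{thm:red} to a machine that asks the given algorithm about its own computation. Since $\beta/d$ tends to $1$, the loss in the exponent can be made arbitrarily small.

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$.
\begin{enumerate}[(a)]
\item Let $\mathcal A$ be an algorithm that decides validity in BFNL for instances without variables and without residuals. For every sufficiently large $m$, it takes at least $2^{(1-\varepsilon)m}$ steps on some such instance with $k\le m$ and $n\le3m$.
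\item Let $\mathcal A$ be an algorithm that decides validity in BFNL for instances with one variable and without residuals. For every sufficiently large $m$, it takes at least $2^{(1-\varepsilon)m}$ steps on some such instance with $n\le2m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $i=0$ in case (a) and $i=1$ in case (b). Choose $d$ so that $d/\beta>1-\varepsilon$, with $\beta$ as in Theorem~\ref{thm:red}.

Let $\Delta$ be a tree machine that works as follows. On its input stack it expects a word $w$ consisting of a description of a tree machine $M$ and a number $b$ in binary. It computes $J_i(M[w],b)$ and simulates $\mathcal A$ on this instance, as in Lemma~\ref{lem:tree}. It accepts if and only if $\mathcal A$ answers that the instance is invalid.

Let $w_b$ consist of the description of $\Delta$ itself and the number $b$. Put $M_b=\Delta[w_b]$ and $F_b=J_i(M_b,b)$. Then $|M_b|$ is bounded by a polynomial in $\log b$, and $F_b$ has length $O(b)$. By construction, $M_b$ computes $F_b$, and it accepts at some time if and only if $F_b$ is invalid.

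If $F_b$ were valid, then $M_b$ would accept by Theorem~\ref{thm:red}(i), a contradiction. So $F_b$ is invalid. Hence $M_b$ accepts, but by Theorem~\ref{thm:red}(i) it does not accept before time $2^{db}$. Let $t_b$ be the running time of $\mathcal A$ on $F_b$. The machine $M_b$ accepts within $(t_b+1)b^{O(1)}$ steps. Therefore
\[
t_b\ge 2^{db-O(\log b)} .
\]

Given a large $m$, take $b=\lfloor(m-\sqrt m)/\beta\rfloor$. Then $\kappa(|M_b|)\le\sqrt m$, so $F_b$ satisfies the required bounds on $k$ and $n$. Moreover $t_b\ge2^{(d/\beta-o(1))m}$, which is at least $2^{(1-\varepsilon)m}$ for all large $m$.
\end{proof}

\begin{corollary}
The finitary consequence relation of BFNL is \EXPTIME-complete, even for instances without variables and without residuals.
\end{corollary}

\begin{proof}
Membership follows from Theorem~\ref{thm:upper}, or from \cite{placzek}. For a language in \EXPTIME, there are a tree machine $M$ and a positive polynomial $f$ such that $M[w]$ accepts exactly when $w$ is in the language, and in that case it accepts before time $2^{f(|w|)}$. With $d=1$, the map $w\mapsto J_0(M[w],f(|w|))$ is a polynomial reduction.
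\end{proof}

We can now put the two bounds together.

\begin{theorem}\label{thm:main}
For algorithms as in Definition~\ref{def:ram} and instances written as in Section~\ref{sec:seq}, the finitary consequence relation of BFNL has time complexity $2^{n/2+o(n)}$. More precisely:
\begin{enumerate}[(1)]
\item some algorithm decides it in time $2^{n/2+O(n/\log n)}$;
\item for every algorithm deciding it, every $\varepsilon>0$ and every sufficiently large $n$, there is an instance with one variable and length at most $n$ on which the algorithm takes at least $2^{(1/2-\varepsilon)n}$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:upper} and \eqref{eq:param}. Part (2) follows from Theorem~\ref{thm:lower}(b) with $m=\lfloor n/2\rfloor$.
\end{proof}

Part (2), without the restriction to one variable, also holds for DFNL and HFNL, and for all three logics without $1$. To see this, use the instance $J$ of Section~\ref{sec:enc-seq} in place of $J_1$. It contains only variables and $\otimes,\wedge,\vee,\bot$, and its length is $2\beta b+|M|^{O(1)}$. In an algebra for any of these logics, $a\mapsto a\otimes\mu(p)$ preserves finite joins, including $\bot$. A bounded distributive lattice with such an operation embeds into the algebra of subsets of a graph \cite[Section 2]{shkatov}. So, by Lemma~\ref{lem:win}, $J$ is valid in all these logics if $(q_0,\zero^{b+1})$ is winning. Otherwise the Boolean countermodel of Lemma~\ref{lem:subst} refutes it in all of them.

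For BFNL without $1$, Theorem~\ref{thm:upper} holds as well: drop the unit conditions and the unit demands, and keep only the triples of kind (a). That logic is a strongly conservative extension of DFNL without $1$ (see \cite{buszko21,placzek}), so the exponent is exactly $1/2$ for both. We do not prove a matching upper bound for HFNL, or for DFNL with $1$.

One question remains for BFNL. The size $s$ charges one symbol for a variable, however long its name, and so allows $v$ to be proportional to $s$. When $v=o(s)$, our upper bound is $2^{s/2+o(s)}n^{O(1)}$, and this is optimal already for $v=1$. With no restriction on $v$, our results place the optimal base with respect to $s$ between $\sqrt2$ and $\sqrt3$. We do not know its value.

\end{document}
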